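# Weighted Networks That Sound Alike at Every Size: Limits of Classification via Spectra, Degrees and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectra, degree sequences and motif densities are used to classify weighted networks sampled from graphons. We ask whether two different graphons can give such a feature the same distribution at every graph size. They can. We construct two correlation kernels of rank four whose sample spectra have identical laws at all sizes. With weights in $[0,1]$ and additive noise, we construct a continuum of graphons sharing the exact law of the degree sequence, of any prescribed finite set of tree densities, and of any prescribed number of adaptive matrix–vector products. Their eigenvalue correlation functions also agree up to any prescribed order. Finally, we give $[0,1]$-valued graphons at cut distance $\delta$ that a spectral classifier needs $\exp(\Omega(\delta^{-2}))$ graphs to separate, however large the graphs are. With the whole adjacency matrix, one graph of bounded size suffices.

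## 1. Introduction

A connectome is a weighted graph whose weights may be diffusivities, fibre counts or correlations. Haupt, Khatami, Schultz and Tran [10] model a population of such graphs by a decorated graphon. They compare two populations through the Wasserstein distance between the distributions of a feature: a motif density, the spectrum or the degree sequence. A large distance indicates different graphons, and they call the resulting test non-conclusive.

It is not obvious that it has to be. Different graphons can have the same spectrum, but the test sees the whole distribution of the spectrum of a finite sample, and this carries more information. For example, the graphon $f(x)f(y)$ has the single nonzero eigenvalue $\int f^2$, while the fluctuations of its top sample eigenvalue involve $\int f^4$. This suggests the following question.

> *If a feature of the weighted $k$-sample has the same distribution in both populations for every $k$, must the two graphons agree?*

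### 1.1. Contributions

We answer no for spectra with weights in $[-1,1]$ (cf. Theorem 1), and for degree sequences and tree motifs with weights in $[0,1]$ (cf. Theorem 2). These equalities are exact, so neither more graphs nor larger graphs help. For spectra with weights in $[0,1]$, we match any fixed number of correlation functions exactly, and, with a different pair, the whole law up to an exponentially small error that is uniform in $k$ (cf. Theorems 2 and 3).

The proofs share one idea. The graphons differ in how two parts of their latent structure are oriented relative to each other. No single isometry removes this difference. After conditioning or a Laplace transform, however, each term is matched by an isometry of its own.

### 1.2. Related Literature

Much is known about features in the limit $k\to\infty$. Cospectral graphons are studied in [11, 1], and graphons with equal tree densities in [9]. Motifs of bounded maximum degree determine neither graphs [15] nor graphons [6]. These results concern limits or expectations, and leave room for tests based on fluctuations such as those of [13].

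Closer to our setting, Dan [5] shows that finitely many signed tree counts have the same limiting law under an Erdős–Rényi graph and under a planted partition whose strength vanishes as the graph grows. Our graphons are fixed, and their tree densities have the same law at each finite size. We know of no earlier examples of this kind for tree densities, degree sequences or spectra.

Two older questions are related to ours. Sós asked whether the laws of the edge counts of unweighted samples determine a graphon; see [4]. Vershik asked whether the joint law of the spectra of nested distance matrices determines a metric measure space; see [16]. Our samples are weighted and are seen one size at a time, so we address neither.

The idea of choosing a different isometry for each Fourier mode comes from isospectral geometry [8]. Hiding a global orientation from local views is reminiscent of [3]. We also use Gaussian (Hubbard–Stratonovich) linearisation, ratios of determinants as in [7], and Lindeberg's method with a splitting as in [2].

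### 1.3. Organization

We fix notation in §2, state the results in §3 and apply them to classification in §4. The proofs follow the references.

## 2. Background

A *kernel* is a symmetric square-integrable function $W$ of two points of a standard probability space $(S,\mu)$. It is a *graphon* if it takes values in $[0,1]$. After pulling kernels back to $[0,1]$ along measure-preserving maps, their cut distance is
$$\delta_\square(W,W')=\inf_\varphi\sup_{A,B}\Big|\int_{A\times B}W(x,y)-W'(\varphi x,\varphi y)\,dx\,dy\Big|,$$
where $\varphi$ runs over measure-preserving bijections. We write $t(F,\cdot)$ for the homomorphism density of $F$. See [12, 14] for these notions.

### 2.1. Weighted samples

Let $U_1,\dots,U_k$ be i.i.d. with law $\mu$. Independently, let $N_{ij}=N_{ji}$ for $i<j$ be i.i.d. with a centred law $\nu$, and let $N_{ii}=0$. The *$k$-sample* is the weighted graph $G$ with adjacency matrix $X=X_k$ given by
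$$X_{ij}=W(U_i,U_j)+N_{ij}\quad(i\ne j),\qquad X_{ii}=0.$$
This is the noisy graphon of [10]. The sample is *noiseless* if $N=0$. All our kernels are constant on the diagonal, so keeping the loops would not affect the results.

We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. The degree vector is $X\mathbf 1$, and the Laplacian is $L=\operatorname{diag}(X\mathbf 1)-X$.

### 2.2. Spectra and Queries

For a symmetric matrix $A$, let $\lambda(A)$ be the counting measure of its eigenvalues. The measure $\mathbb E[\lambda(A)^{\otimes m}]$ encodes the eigenvalue correlation functions of orders up to $m$.

An *$m$-query transcript* is a sequence $(y_1,\dots,y_m)$ with
$$y_j=X\omega_j(y_1,\dots,y_{j-1}),$$
where the maps $\omega_j\colon(\mathbb R^k)^{j-1}\to\mathbb R^k$ are continuous. For example, a message-passing network with continuous updates $H\mapsto\Phi(H,XH)$, width $w$ and depth $r$ makes $wr$ queries.

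We write $d_{\rm TV}$ for the total variation distance between the laws of two random elements.

## 3. Indistinguishable Graphons: Main Results

**Theorem 1.** *There are positive semidefinite kernels $W,W'$ of rank four, with values in $[-1,1]$, such that*
$$\delta_\square(W,W')>0,\qquad \delta_\square(|W|,|W'|)>0,$$
*and, for every $k$, the spectra of their noiseless $k$-samples have the same law.*

Multiplying a kernel by $s(x)s(y)$, with $s=\pm1$, trivially preserves sample spectra. The second inequality excludes this explanation. In the example, $X+I$ is a correlation matrix.

The next two results use only weights in $[0,1]$.

**Theorem 2.** *For every $m\in\mathbb N$ there are graphons $W_\alpha$, $\alpha\in[0,2\pi)$, with values in $[\frac14,\frac34]$ and at pairwise positive cut distance, with the following property. For every $k$ and every centred noise law $\nu$ on $[-\frac14,\frac14]$, none of the following depends on $\alpha$:*

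- *(a) the law of any $m$-query transcript;*
- *(b) the joint law of the degree vector and the densities $t(T,G)$ of all trees $T$ with at most $m$ edges;*
- *(c) the measures $\mathbb E[\lambda(A_1)\otimes\dots\otimes\lambda(A_m)]$, where each $A_a$ is $X$ or $L$;*
- *(d) the densities $t(F,W_\alpha)$ of all graphs $F$ of maximum degree at most $m$.*

The family must depend on $m$, because $k$ queries reveal the whole $k$-sample. It does not depend on $k$, on the noise or on the choice of queries. Examples satisfying (d) alone were known [6, 15].

**Theorem 3.** *There are constants $c,\delta_0>0$ and $k_0\in\mathbb N$ such that, for every $\delta\in(0,\delta_0)$, there are graphons $W^\pm$ with $\delta_\square(W^+,W^-)\ge\delta$ whose noiseless samples satisfy*
$$\sup_{k}\,d_{\rm TV}\big(\lambda(X_k^+),\lambda(X_k^-)\big)\le e^{-c/\delta^2},\qquad d_{\rm TV}(X^+_{k_0},X^-_{k_0})\ge0.9 .$$

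## 4. An Application: Lower Bounds for Classification

Suppose that one of two known kernels is chosen by a fair coin and $n$ independent graphs are sampled from it. Their sizes are arbitrary, and may be random if they are drawn independently of everything else. A classifier has to guess the kernel.

**Corollary 1.**

1. *For the pair of Theorem 1, every classifier using only the adjacency spectra succeeds with probability exactly $\frac12$.*
2. *For any pair from Theorem 2, the same holds for classifiers using only the features in (a), or only those in (b).*
3. *For the pair of Theorem 3, every classifier using only the adjacency spectra succeeds with probability at most $\frac12(1+ne^{-c/\delta^2})$. One adjacency matrix on $k_0$ nodes allows success probability $0.95$.*

*Proof.* The optimal success probability is $\frac12(1+d_{\rm TV})$. Condition on the sizes and use subadditivity of $d_{\rm TV}$ under products. ∎

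In the first two cases, the corresponding Wasserstein statistics of [10] have exactly the distribution they would have if both populations came from one kernel.

## 5. Conclusion

For weighted networks, knowing the law of a feature at all sizes does not make the test conclusive. It fails for degree sequences and tree motifs with nonnegative weights, and for spectra with signed weights.

We have not decided whether the *whole* spectral law can be matched *exactly* with nonnegative weights. By Theorem 2, a proof that it cannot would have to use correlation functions of unbounded order. By Theorem 3, it would admit no polynomial stability bound. We make no claim about unweighted samples.

## References

[1] Á. Backhausz, C. Kuehn, S. van der Niet. Graphons, geometry, and dynamics: forward and inverse perspectives. arXiv:2605.02514.

[2] V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2016.

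[3] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[4] O. Cooley, M. Kang, O. Pikhurko. On a question of Vera T. Sós about size forcing of graphons. arXiv:2103.09114.

[5] S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

[6] S. H. Dharmawan, P. Chin. Bounded-order non-identifiability in latent structure block models: the fiber in closed form. arXiv:2611.23547.

[7] K. Efetov. *Supersymmetry in Disorder and Chaos*. Cambridge University Press, 1997.

[8] C. Gordon, E. Wilson. Continuous families of isospectral Riemannian metrics which are not locally isometric. *J. Differential Geom.* 47, 1997.

[9] J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica* 42, 2022.

[10] A. Haupt, M. Khatami, T. Schultz, N. M. Tran. Classification on large networks: a quantitative bound via motifs and graphons. arXiv preprint, October 2017.

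[11] J. Hladký, D. Iľkovič, J. León, X. Shu. On cospectral graphons. arXiv:2411.13229.

[12] S. Janson. Graphons, cut norm and distance, couplings and rearrangements. arXiv:1009.2376.

[13] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.

[14] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[15] D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

[16] A. Vershik, G. Veprev, P. Zatitskii. Dynamics of metrics in measure spaces and scaling entropy. arXiv:2311.14550.

## 6. Proof of Theorem 1

### 6.1. Auxiliary Results

Both lemmas are standard. The second is a linear case of the Gromov–Vershik reconstruction theorem.

**Lemma 1.** *If two kernels satisfy $\delta_\square(K,K')=0$, their infinite sampled arrays $(K(U_i,U_j))_{i\ne j}$ and $(K'(U_i',U_j'))_{i\neq j}$ have the same law.*

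*Proof.* Some relabellings $K'_r$ of $K'$ converge to $K$ in cut norm. They are bounded in $L^2$, and indicators of rectangles span a dense subspace, so they converge weakly. Hence $\|K\|_2\le\|K'\|_2$, and equality holds by symmetry. The convergence is therefore strong in $L^2$, so every sampled entry converges in probability. ∎

**Lemma 2.** *Let $(u_i)$ and $(u_i')$ be infinite i.i.d. sequences in a Euclidean space, with laws $\mu$ and $\mu'$. If their Gram matrices have the same law, then an orthogonal map sends $\mu$ to $\mu'$.*

*Proof.* Couple the sequences so that their Gram matrices coincide. Fix an outcome on which the empirical measures converge weakly to $\mu$ and $\mu'$. Some orthogonal $O$ satisfies $Ou_i=u_i'$ for all $i$, and it sends $\mu$ to $\mu'$. ∎

### 6.2. Proof of Theorem 1

Identify $\mathbb C^2$ with $\mathbb R^4$ and write $v\cdot w$ for the real inner product. Consider the unit vectors
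$$a=(1,0),\quad b=(e^{i\pi/4},0),\quad v_\theta=\frac{e^{i\theta}}{\sqrt2}(1,1),\quad w_\theta=\frac{e^{i\theta}}{\sqrt2}(1,i).$$
Let $\mu$ give mass $\frac1{10}$ to $a$ and $\frac2{10}$ to $b$, and spread masses $\frac3{10}$ and $\frac4{10}$ uniformly over the circles $\{v_\theta\}$ and $\{w_\theta\}$. Obtain $\mu'$ by exchanging the masses of $a$ and $b$. Let $W$ and $W'$ be the kernel $v\cdot w$ under $\mu$ and $\mu'$ respectively.

*The spectra agree.* The matrix $X+I$ has the same nonzero eigenvalues as the $4\times4$ matrix $\sum_iU_iU_i^\top$. Drawing $a$ exactly $p$ times and $b$ exactly $q$ times under $\mu$ is as likely as drawing the exchanged counts under $\mu'$. Given these events, the two $4\times4$ matrices are distributed as $M+Z$ and $M'+Z$, where
$$M=p\,aa^\top+q\,bb^\top,\qquad M'=q\,aa^\top+p\,bb^\top,$$
and $Z$ is the contribution of the points on the circles.

Both $M$ and $M'$ are supported on the plane $\mathbb C\times\{0\}$, where they have trace $p+q$ and determinant $pq/2$. So they are conjugate by a rotation of this plane. That rotation is the restriction of a scalar multiplication $R=e^{i\gamma}$ of $\mathbb C^2$. Since $R$ preserves the uniform measure on both circles, $M'+Z$ has the law of $R(M+Z)R^\top$. Hence the spectra have the same law.

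*The kernels differ.* Suppose that either cut distance vanishes. By Lemma 1, the arrays $((U_i\cdot U_j)^2)$ have the same law under $\mu$ and $\mu'$. They are the Gram matrices of the unit vectors $U_iU_i^\top$ in the space of symmetric matrices. Lemma 2 gives an orthogonal map $O$ of this space carrying one law of $UU^\top$ to the other.

The common support of these laws has four components, with distinct masses. So $O$ exchanges $aa^\top$ with $bb^\top$ and maps each circle to itself. For $v=v_\theta$ and for $v=w_\theta$,
$$(v\cdot a)^2=\tfrac14(1+\cos2\theta),\qquad(v\cdot b)^2=\tfrac14(1+\sin2\theta).$$
Thus $O$ acts on both circles by $2\theta\mapsto\frac\pi2-2\theta$. This does not preserve
$$(v_\theta\cdot w_\varphi)^2=\tfrac14\big(1+\sin(2\theta-2\varphi)\big),$$
a contradiction. ∎

## 7. Proof of Theorem 2

### 7.1. Auxiliary Results

Fix an integer $p\ge2$, to be chosen in terms of $m$. Let $\sigma$ be the uniform measure on the sphere $S^{p+1}\subset\mathbb R^{p+2}$. Hermitian products are linear in the first argument.

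**Lemma 3.** *There are $d\ge3$ and a polynomial map $Y\colon S^{p+1}\to\mathbb C^d$ with the following properties.*

1. *$Y$ is even in each coordinate, $|Y|\le1/d$, and its values span $\mathbb C^d$ over $\mathbb R$.*
2. *For each linear $\Pi\colon\mathbb R^{p+2}\to\mathbb R^p$ there is a unit vector $e\in\mathbb C^d$ such that*
$$\mathbb E_\sigma\big[\langle e,Y(z)\rangle\,q(z)\,\big|\,\Pi z\big]=0$$
*for all real polynomials $q$ of degree at most $p$.*

*Proof.* The real homogeneous polynomials of degree $\ell$ in $z_1^2,\dots,z_{p+2}^2$ form a space of functions on the sphere of dimension $\binom{\ell+p+1}{p+1}$. Put
$$d=1+\binom{2p+2}{p}\binom{2\ell+2p}{p}.$$
As $\ell\to\infty$, the dimension grows like $\ell^{p+1}$ and $d$ grows like $\ell^p$. For large $\ell$ we can therefore pick $2d$ linearly independent such polynomials. After scaling, take them as the real and imaginary parts of the coordinates of $Y$. This gives (1).

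For (2), we may assume that $\Pi$ is an orthogonal projection onto a $p$-dimensional subspace, since every $\Pi$ factors through one. Write $z=(y,y')$ with $y=\Pi z$. Given $y$, the vector $y'$ is uniform on a circle of radius $\sqrt{1-|y|^2}$. A monomial of degree $j$ in $y'$ thus averages to zero if $j$ is odd, and to a multiple of $(1-|y|^2)^{j/2}$ if $j$ is even.

It follows that the conditional expectation in (2) is a polynomial of degree at most $2\ell+p$ in $p$ variables. Its vanishing for all $q$ imposes at most $d-1$ linear conditions on $e\in\mathbb C^d$, so a nonzero solution exists. ∎

We now define the graphons. A latent point is $(z,x)$, where $z\in S^{p+1}$ and $x=(x_1,\dots,x_d)$ is a $d\times d$ complex matrix with unit columns. The reference measure is the product of the uniform measures on these $d+1$ spheres. Put
$$s(x)=\sum_{a=1}^dx_a,\qquad h(z)=\sum_{j=1}^{p+2}\frac{j}{p+2}\Big(z_j^2-\frac1{p+2}\Big),$$
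and let $\mu_\alpha$ have density
$$\rho_\alpha(z,x)=1+\tfrac14\Big[h(z)+\operatorname{Re}(e^{i\alpha}\det x)+\operatorname{Re}\langle s(x),Y(z)\rangle\Big].$$
Each term in the bracket has mean zero and modulus at most one, so this is a probability density.

The last two terms do not affect the second moments. Indeed, a quadratic monomial misses some column of $x$, and the determinant is odd in that column. The last term is odd in $x$ and even in $z$, and no quadratic monomial has these parities.

Hence, in real coordinates, the second moment matrix of $(z,x)$ is diagonal and independent of $\alpha$. It equals $I/(2d)$ on each column $x_a$. The numbers $\mathbb Ez_j^2$ increase strictly with $j$, because $\operatorname{Var}_\sigma(z_1^2)>\operatorname{Cov}_\sigma(z_1^2,z_2^2)$.

Choose positive $c_0,\dots,c_d$ with sum one such that the numbers $c_0\mathbb Ez_j^2$ and $c_a/(2d)$, $1\le a\le d$, are all distinct. Regard
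$$u=(\sqrt{c_0}\,z,\sqrt{c_1}\,x_1,\dots,\sqrt{c_d}\,x_d)$$
as a real unit vector. Let $W_\alpha$ be the kernel $\frac12+\frac14\,u\cdot u'$ under $\mu_\alpha$.

**Lemma 4.** *If $\delta_\square(W_\alpha,W_\beta)=0$, then $\alpha=\beta$.*

*Proof.* By Lemmas 1 and 2, an orthogonal map $O$ sends one law of $u$ to the other. It commutes with their common second moment matrix. So it acts on $z$ by sign changes, and on each $x_a$ by a real orthogonal map $O_a$.

Such a map preserves the reference measure, so $\rho_\beta\circ O=\rho_\alpha$ everywhere, by continuity. Sign changes preserve $h$ and $Y$. Integrating out all columns except $x_a$ gives
$$\operatorname{Re}\langle O_ax_a-x_a,Y(z)\rangle=0\qquad\text{for all }x_a,z.$$
By Lemma 3(1), every $O_a$ is the identity. Thus $\operatorname{Re}((e^{i\alpha}-e^{i\beta})\det x)$ vanishes identically, and $\alpha=\beta$. ∎

A monomial in the entries $X_{ij}$, $i<j$, corresponds to a multigraph. Say that a real polynomial has *vertex degree at most $p$* if the multigraphs of all its monomials have maximum degree at most $p$.

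**Lemma 5.** *Let $Q$ have vertex degree at most $p$, and let $\Theta$ be a real symmetric $k\times k$ matrix of rank at most $p$. Then $\mathbb E[Q(X)e^{\operatorname{tr}\Theta X}]$ does not depend on $\alpha$.*

*Proof.* Condition on the noise. Let $(z^i,x^i)$ be the latent point of vertex $i$, and $u^i$ its unit vector. Then
$$X=\tfrac12J-\tfrac34I+N+\tfrac14(u^i\cdot u^j)_{ij}.$$
Write $c_0\Theta/2=\sum_{r=1}^pt_rt_r^\top$, where each $t_r\in\mathbb C^k$ is real or purely imaginary. For independent standard Gaussian vectors $\xi_1,\dots,\xi_p\in\mathbb R^{p+2}$,
$$\exp\Big(\frac{c_0}4\sum_{i,j}\Theta_{ij}\,z^i\cdot z^j\Big)=\mathbb E_\xi\prod_{i=1}^k\exp\Big(\sum_{r=1}^pt_{ri}\,\xi_r\cdot z^i\Big).$$
Insert this into $Q(X)e^{\operatorname{tr}\Theta X}$. The latent space is compact, so Fubini's theorem lets us fix $\xi$. Put $\Pi z=(\xi_r\cdot z)_{r\le p}$. The remaining integrand $H$ has two properties.

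- It is unchanged when one unitary map is applied to all columns of all $x^i$.
- As a function of a single $z^i$, it has the form $q(z^i)f(\Pi z^i)$, with $f$ continuous and $q$ a real polynomial of degree at most $p$.

Take $e$ from Lemma 3(2) and let $g=I+(e^{i\alpha}-1)ee^*$. This is a unitary matrix of determinant $e^{i\alpha}$, so
$$\rho_0(z,gx)-\rho_\alpha(z,x)=\tfrac14\operatorname{Re}\Big[(e^{i\alpha}-1)\langle s(x),e\rangle\langle e,Y(z)\rangle\Big].$$
For fixed $x$, the right side is a linear combination of the real and imaginary parts of $\langle e,Y(z)\rangle$. By Lemma 3(2), it integrates to zero against $q(z)f(\Pi z)$.

We may therefore replace the densities one vertex at a time. With respect to the reference measure,
$$\int H\prod_i\rho_\alpha(z^i,x^i)=\int H\prod_i\rho_0(z^i,gx^i)=\int H\prod_i\rho_0(z^i,x^i),$$
where the last step uses unitary invariance. ∎

### 7.2. Proof of Theorem 2

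Let $r$ be one plus the total number of edges in all trees with at most $m$ edges, counted up to isomorphism. Then $r\ge m$. Take $p=\max(2r,6m+2)$. Lemma 4 separates the graphons, and Lemma 5 with $\Theta=0$ and $N=0$ gives (d).

*Part (a).* We prove it for $r$ queries. For fixed $\Omega,V\in\mathbb R^{k\times r}$,
$$\operatorname{tr}(V^\top X\Omega)=\operatorname{tr}\Theta X,\qquad\Theta=\tfrac12(V\Omega^\top+\Omega V^\top),$$
and $\Theta$ has rank at most $2r$. By Lemma 5, the bounded random matrix $X\Omega$ has a Laplace transform, and hence a law, independent of $\alpha$.

For adaptive queries, define
$$y_j^\varepsilon=X\omega_j(y_1^\varepsilon,\dots,y_{j-1}^\varepsilon)+\varepsilon\gamma_j$$
with independent standard Gaussian vectors $\gamma_j$. Let $\phi_\varepsilon$ be the density of $\varepsilon\gamma_j$. At a point $(y_1,\dots,y_r)$, the perturbed transcript has density
$$\mathbb E\prod_{j=1}^r\phi_\varepsilon\big(y_j-X\omega_j(y_1,\dots,y_{j-1})\big).$$
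This is the expectation of a function of $X\Omega$ for a fixed $\Omega$, so it is independent of $\alpha$. By continuity of the $\omega_j$, the perturbed transcript converges almost surely to the true one as $\varepsilon\to0$.

*Part (b).* For a rooted tree $T$, define $v_T\in\mathbb R^k$ as the entrywise product of the vectors $Xv_{T'}$, where $T'$ runs over the subtrees rooted at the children of the root. The empty product is $\mathbf 1$. Then $t(T,G)=k^{-|V(T)|}\mathbf 1^\top v_T$, and computing $v_T$ takes one query per edge. So all features in (b) are functions of one $r$-query transcript.

*Part (c).* For small real $s_a,t_a$, consider
$$\Psi(s,t)=\mathbb E\prod_{a=1}^m\frac{\det(I-s_aA_a)}{\det(I-t_aA_a)}.$$
For independent standard Gaussian vectors $\gamma,\gamma'\in\mathbb R^k$,
$$\frac1{\det(I-tA)}=\mathbb E\exp\Big(\frac t2\big(\gamma^\top A\gamma+\gamma'^\top A\gamma'\big)\Big).$$
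Since $\|A_a\|\le2k$, Fubini's theorem lets us fix the $2m$ Gaussian vectors when $t$ is small.

We have $\gamma^\top X\gamma=\operatorname{tr}(\gamma\gamma^\top X)$ and $\gamma^\top L\gamma=v^\top X\mathbf 1-\gamma^\top X\gamma$, where $v_i=\gamma_i^2$. So the denominators contribute a factor $e^{\operatorname{tr}\Theta X}$ with $\Theta$ of rank at most $6m$.

Expand the numerators over permutations. Each resulting term is a polynomial in $X\mathbf 1$ times a monomial of vertex degree at most $2m$. Polynomials in $X\mathbf 1$ are obtained by differentiating $e^{w^\top X\mathbf 1}$ at $w=0$, and this factor raises the rank by at most two. By Lemma 5, $\Psi$ is independent of $\alpha$.

Finally,
$$\partial_{t_1}\cdots\partial_{t_m}\Psi\big|_{s=t}=\sum_{l_1,\dots,l_m\ge1}\Big(\prod_at_a^{l_a-1}\Big)\,\mathbb E\prod_a\operatorname{tr}A_a^{l_a}.$$
Exponents $l_a=0$ are covered by using fewer factors. Thus the compactly supported measure in (c) has moments independent of $\alpha$, which proves (c). ∎

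## 8. Proof of Theorem 3

Making the weights nonnegative adds a constant coordinate to the latent vectors $u_i$. The spectrum then depends on $\sum u_i$ as well as on $\sum u_iu_i^\top$. We hide an orientation from both sums using Gaussian latent vectors, and then truncate.

### 8.1. Auxiliary Results

Write $u=(z,x)\in\mathbb R^{26}$, where $z\in\mathbb R$ and $x=(x_1,\dots,x_5)$ is a real $5\times5$ matrix. Under the reference measure $\mu_0$, the variables $z,x_1,\dots,x_5$ are independent, $z$ is uniform on $[-1,1]$, and $x_a\sim\mathcal N(0,aI_5)$. Put $s(x)=\sum_ax_a$ and $Y(z)=(1,z^2,z^4,z^6,z^8)$. Let $\mu_\pm$ have $\mu_0$-density
$$\rho_\pm(u)=1+\varepsilon e^{-|x|^2}\big(\pm\det x+s(x)\cdot Y(z)\big).$$
Here $\varepsilon>0$ is fixed so that $\frac12\le\rho_\pm\le\frac32$ on the support of $\mu_0$. The perturbation is odd in $x$, so $\mu_\pm$ are probability measures.

**Lemma 6.** *No orthogonal map sends $\mu_+$ to $\mu_-$.*

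*Proof.* By the parity argument of §7.1, both second moment matrices equal $\operatorname{diag}(\frac13,I_5,2I_5,\dots,5I_5)$. So such a map $O$ acts by a sign on $z$ and by orthogonal maps $O_a$ on the columns. It preserves $\mu_0$ and $|x|$, whence $\rho_-\circ O=\rho_+$ on the support of $\mu_0$.

Setting all columns but $x_a$ to zero gives $(O_ax_a-x_a)\cdot Y(z)=0$ for all $z\in[-1,1]$, so $O_a=I$. Then $\det x=-\det x$ for all $x$, which is false. ∎

Let $\tau(u)=(u,uu^\top)$, viewed as a vector of dimension $D=377$. Let $T_n^\pm=\sum_{i\le n}\tau(u_i)$ for i.i.d. $u_i\sim\mu_\pm$. A matrix $g\in O(5)$ acts on $u$ by $gu=(z,gx)$. This preserves $\mu_0$, and induces a linear action with $g\tau(u)=\tau(gu)$.

**Lemma 7.** *Let $g$ be Haar distributed on $O(5)$ and independent of the $u_i$. Then $gT_n^+$ and $gT_n^-$ have the same law for every $n$.*

*Proof.* We compare Laplace transforms near zero. Let $\Xi$ be a real polynomial of degree at most two with small coefficients. We must show that $\int\varphi_+(g)^n\,dg=\int\varphi_-(g)^n\,dg$, where
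$$\varphi_\pm(g)=\int e^{\Xi(gu)}d\mu_\pm=A\pm B\det g+\varepsilon\int e^{\Xi(u)-|x|^2}\,s(x)\cdot gY(z)\,d\mu_0 .$$
The constants $A$ and $B$ depend only on $\Xi$.

For fixed $z$, the weight $e^{\Xi(u)-|x|^2}$ turns the law of $x$ into a multiple of another Gaussian law. The quadratic part of its exponent is independent of $z$, and the linear part is affine in $z$. So its mean is affine in $z$. The last integral therefore has the form
$$\int_{-1}^1\kappa(z)\,(b_0+zb_1)\cdot gY(z)\,dz,$$
where the scalar function $\kappa$ and the vectors $b_0,b_1\in\mathbb R^5$ do not depend on $g$.

Let $P$ be the reflection in a hyperplane through the origin containing $b_0$ and $b_1$. Replacing $g$ by $Pg$ preserves this integral and changes the sign of $\det g$. Hence $\varphi_+(Pg)=\varphi_-(g)$, and invariance of Haar measure concludes the proof. ∎

For $R\ge1$, let $\mu_{\pm,R}$ be $\mu_\pm$ conditioned on $|u|\le R$, and define $T_n^{\pm,R}$ accordingly. Below, $C$ denotes constants independent of $n$ and $R$.

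**Lemma 8.** *For all $n,R\ge1$, we have $d_{\rm TV}(T_n^{+,R},T_n^{-,R})\le Cn^{-1/2}$.*

*Proof.* A monomial of degree at most four misses some column of $x$. Changing the sign of that column preserves $\mu_0$ and the ball, and reverses $\det x$. So $\mu_{+,R}$ and $\mu_{-,R}$ have the same moments up to order four. Thus $\tau(u)$ has the same mean and covariance under both. Its third absolute moments are bounded uniformly in $R$.

*Splitting.* On the open unit ball, both measures have Lebesgue density bounded below, uniformly in $R$. The partial derivatives of $\tau$ at points of this ball span $\mathbb R^D$, since no nonconstant polynomial has zero gradient there. So the map $(u_1,\dots,u_D)\mapsto\sum\tau(u_i)$ is a submersion at some tuple of points of the ball.

Consequently, the law of a sum of $D$ terms dominates a fixed multiple of Lebesgue measure on a fixed small ball. We can write this law as
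$$\theta\psi+(1-\theta)\pi_{\pm,R}.$$
Here $\theta\in(0,\frac12]$ is fixed, and $\psi=\chi^2$ is a fixed probability density with $\chi$ smooth and compactly supported. The probability measures $\pi_{\pm,R}$ have equal first and second moments, and bounded third absolute moments.

Group the $n$ terms into blocks of size $D$. The number $B$ of blocks drawn from $\psi$ is binomial with parameters $\lfloor n/D\rfloor$ and $\theta$. Given $B$, each sum $T_n^{\pm,R}$ consists of a vector with density $\psi^{*B}$ and at most $n$ further independent vectors. The first two moments of these further vectors do not depend on the sign.

*Smoothing.* Let $V_1,\dots,V_j$ be independent with density $\psi$. For bounded $f$ and any partial derivative $\partial$,
$$\int f\,\partial\psi^{*j}=\mathbb E\Big[f(V_1+\dots+V_j)\,\frac1j\sum_{i=1}^j\frac{\partial\psi}{\psi}(V_i)\Big].$$
The summands are independent and centred, with second moment at most $4\int(\partial\chi)^2$. Hence $\|\partial\psi^{*j}\|_1\le Cj^{-1/2}$. For $B\ge3$, split $\psi^{*B}$ into three nearly equal convolution factors. This shows that its third derivatives have $L^1$ norm at most $CB^{-3/2}$.

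*Replacement.* For measurable $f$ with $|f|\le1$, the function $y\mapsto\int f(y+v)\psi^{*B}(v)\,dv$ thus has third derivatives bounded by $CB^{-3/2}$. Exchange the further vectors one at a time. By Taylor's formula, the expectation changes by at most $CnB^{-3/2}$ in total. By Chebyshev's inequality, $B\ge\max(3,\theta n/(4D))$ except with probability $C/n$. The lemma follows. ∎

### 8.2. Proof of Theorem 3

Each vertex is *left* or *right* with probability $\frac12$. A left vertex receives $u\sim\mu_\pm$, and a right vertex receives a uniform unit vector $y\in\mathbb R^{26}$. Let $K^\pm$ equal $u\cdot y$ between opposite sides and zero within a side. Define $K_R^\pm$ in the same way from $\mu_{\pm,R}$. Then
$$W^\pm=\frac12+\frac{K_R^\pm}{2R}$$
are graphons. The probability $\eta=\mu_\pm(|u|>R)$ is the same for both signs. It is at most $Ce^{-R^2/20}$, because $e^{|u|^2/20}$ is integrable.

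*The spectra are close.* Condition on the sides, and let $n$ be the number of left vertices. Suppose that two tuples $(u_i)_{i\le n}$ have the same sum $T=\sum\tau(u_i)$. Then the two matrices with rows $(1,u_i^\top)$ have the same Gram matrix of columns. They therefore differ by left multiplication with some $O\in O(n)$, and $O\mathbf 1=\mathbf 1$. The corresponding adjacency matrices are conjugate by $O\oplus I$.

So the spectrum is a function of $T$ and of the right vectors. It is unchanged when one $g\in O(5)$ acts on all vectors. The right vectors are independent of $T$ and have a rotation-invariant law. Hence the law of the spectrum is unchanged if $T$ is replaced by $gT$ with an independent Haar distributed $g$.

For $n=0$ the two conditional laws coincide. For $n\ge1$, their distance is at most
$$d_{\rm TV}(gT_n^{+,R},gT_n^{-,R})\le\min\big(2n\eta,\;Cn^{-1/2}\big).$$
The first bound follows from Lemma 7, since truncation changes each law by at most $n\eta$. The second follows from Lemma 8. Using $\min(a,b)\le a^{1/3}b^{2/3}$ and averaging over the sides gives
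$$\sup_kd_{\rm TV}\big(\lambda(X_k^+),\lambda(X_k^-)\big)\le C\eta^{1/3}\le Ce^{-R^2/60}.\tag{1}$$

*The graphons are far apart.* Consider the infinite array $(K_{ij})_{i\neq j}$ sampled from $K^\pm$. Almost surely, its nonzero entries reveal the two sides. The limit
$$\Gamma_{ij}=\lim_{k\to\infty}\frac{52}{k}\sum_{l\le k,\ l\ne i,j}K_{il}K_{jl}$$
equals $u_i\cdot u_j$ for left vertices, also when $i=j$. The values $\Gamma_{ii}$ are bounded on the right side and unbounded on the left. So the array determines the Gram matrix of the left vectors. By Lemmas 2 and 6, the arrays of $K^+$ and $K^-$ have different laws.

Realise all these kernels on $[0,1]$ by letting each point encode a side, a vector $y$ and an i.i.d. sequence from $\mu_\pm$. Use the first term of the sequence for $K^\pm$, and the first term of norm at most $R$ for $K_R^\pm$. Then $K_R^\pm\to K^\pm$ in $L^1$.

By Lemma 1, $\Delta=\delta_\square(K^+,K^-)$ is positive. For large $R$, therefore,
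$$\delta_\square(W^+,W^-)=\frac{\delta_\square(K_R^+,K_R^-)}{2R}\ge\frac{\Delta}{4R}.$$
Take $R=\Delta/(4\delta)$. For small $\delta$, the cut distance is at least $\delta$, and the bound in (1) is at most $e^{-c/\delta^2}$.

*A bounded sample suffices.* Some event concerning finitely many vertices has different probabilities under $K^+$ and $K^-$. Counting its occurrences on many disjoint groups of vertices gives a $k_0$ for which the two $k_0$-samples have total variation distance at least $0.95$. Truncation lowers this by at most $2k_0\eta$, and the affine change from $K_R^\pm$ to $W^\pm$ preserves it. For small $\delta$, it is therefore at least $0.9$. ∎
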